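# The dimension-free rates of Amplitude Flow and the Ptychographic Iterative Engine are sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $R$ diffraction patterns, Amplitude Flow reduces the gradient of the amplitude-based loss to relative size $\gamma$ with $O(R\gamma^{-2})$ pattern evaluations. Melnyk showed that the Ptychographic Iterative Engine does so in expectation with $O(\kappa\gamma^{-4})$ evaluations, where $R/\kappa$ measures the overlap of the illuminations. We prove that the smaller of these bounds is optimal up to a constant factor, for $\gamma$ below and $\kappa$ above absolute constants. The lower bound applies to all methods that combine propagation to and from the detector with zero-preserving entrywise operations, and whose output has loss at most a prescribed multiple of the initial one. This covers momentum, variance reduction and the usual projection algorithms. The hard instances are noiseless, uniquely solvable ptychographic problems. They have a designed nonlocal window, a prescribed starting point, and dimension at least exponential in $\gamma^{-2}$.

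## 1 Introduction

In ptychography, an object $x\in\mathbb C^d$ is illuminated through shifted copies of a window $w\in\mathbb C^d$, and a detector records the diffraction patterns
$$y^r=|A_rx|^2,\qquad A_r=F\operatorname{diag}(S_{s_r}w),\qquad r\in[R].\tag{1}$$
The blocks $A_r$ form a subsampled short-time Fourier transform (STFT) matrix $A$. Iterative reconstruction methods spend most of their time multiplying by $A_r$ and $A_r^*$, so their cost is naturally measured by the number of patterns they process.

Two such methods have guarantees for every window and starting point. Amplitude Flow (AF) is gradient descent for the loss $\||Az|-\sqrt y\|_2^2$. Its smallest gradient after $N$ iterations is of order $N^{-1/2}$ [17], and each iteration uses all patterns. The Ptychographic Iterative Engine (PIE) [15] uses one pattern per iteration. Melnyk [11] identified it with Stochastic Amplitude Flow (SAF) and, building on [7], obtained the rate $N^{-1/4}$. An extension to unknown windows followed in [12]. The survey [1, Section 3.3] records the guarantee for AF as the best available for nonrandom matrices.

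There are reasons to hope for more. Momentum speeds up both algorithms in practice [10, 17]. For sums of $R$ smooth functions, variance reduction needs only $O(R+\sqrt R\,\gamma^{-2})$ component gradients [6, 8], which Peng, Tang and Jia [14] recently proved optimal for individually smooth components. The same rate holds for difference-of-convex sums whose sampled part is smooth [13].

The lower bounds we know of do not settle the question. Those of order $\gamma^{-2}$ in [3] and $\gamma^{-4}$ in [2, 5] use freely designed objectives and noise. In ptychography, both must come from one window and one object. The bounds in [4] concern the estimation error for Gaussian matrices.

We show that these hopes fail in the worst case. For the class of entrywise methods defined in Section 3, and for outputs of controlled loss, the better of AF and SAF is optimal among guarantees that do not depend on $d$. The bounds match simultaneously in the accuracy, the number of patterns and the overlap, with or without smoothing of the loss. The main tool is a way to program a polynomial objective into the STFT loss while controlling exactly which pixels each pattern can activate.

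Section 2 recalls the upper bounds. Section 3 states the lower bound and its consequences for PIE and for methods that use all patterns. The proofs are in Section 4.

### 1.1 Notation

We write $[R]=\{1,\dots,R\}$ and index $\mathbb C^d$ by $\mathbb Z_d$. The Fourier matrix is $F_{k,j}=e^{-2\pi ikj/d}$, and $(S_sw)_j=w_{j-s}$. Scalar functions act on vectors entrywise, $\circ$ is the entrywise product, and $\langle u,v\rangle=\sum_j u_j\bar v_j$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $\delta\ge0$ we put
$$\operatorname{sgn}_\delta\zeta=\zeta/\sqrt{|\zeta|^2+\delta},\qquad \operatorname{sgn}=\operatorname{sgn}_0,\qquad\operatorname{sgn}0=0.$$
Constants in $O(\cdot)$ are absolute.

## 2 Amplitude Flow and its stochastic version

For $\varepsilon\ge0$, the loss is $\mathcal L_\varepsilon=\sum_r\mathcal L_{\varepsilon,r}$. Its summands and their generalized Wirtinger gradients are
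$$\mathcal L_{\varepsilon,r}(z)=\Big\|\sqrt{|A_rz|^2+\varepsilon}-\sqrt{y^r+\varepsilon}\Big\|^2,\qquad
\nabla\mathcal L_{\varepsilon,r}(z)=A_r^*\big(A_rz-\sqrt{y^r+\varepsilon}\circ\operatorname{sgn}_\varepsilon A_rz\big).$$
AF iterates $z^{t+1}=z^t-\mu\nabla\mathcal L_\varepsilon(z^t)$. With one uniformly drawn index $r^t$ per iteration, SAF replaces the gradient by $R\,\nabla\mathcal L_{\varepsilon,r^t}(z^t)$. By [11, Theorem 3.12], PIE is the case $\varepsilon=0$:
$$z^{t+1}=z^t-\alpha_t\|A_{r^t}\|^{-2}\,\nabla\mathcal L_{0,r^t}(z^t).\tag{PIE}$$

The geometry of the scan enters through
$$\kappa(A):=\frac{\sum_r\|A_r\|^2}{\|A\|^2}=\frac{R\|w\|_\infty^2}{\max_j\sum_r|w_{j-s_r}|^2}\in[1,R].$$
Thus $R/\kappa(A)$ is the effective number of illuminations of the most exposed pixel. Given a starting point $z^0$, we call $z$ **$\gamma$-critical** if
$$\|\nabla\mathcal L_\varepsilon(z)\|\le\gamma\|A\|\sqrt{\mathcal L_\varepsilon(z^0)}.$$

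**Theorem 2.1** ([17, Theorem 1]; [11, Theorem 3.3 and Lemma 4.2]). *Let $\varepsilon\ge0$, $R\ge2$ and $y=|Ax|^2$.*

*(a) AF with $\mu=\|A\|^{-2}$ never increases the loss, and one of its first $\lceil\gamma^{-2}\rceil$ iterates is $\gamma$-critical.*

*(b) SAF with $\mu=(\kappa(A)N)^{-1/2}\|A\|^{-2}$ satisfies $\mathbb E\mathcal L_\varepsilon(z^t)\le e\,\mathcal L_\varepsilon(z^0)$ for $t\le N$, and*
$$\min_{t<N}\mathbb E\|\nabla\mathcal L_\varepsilon(z^t)\|\le2\,(\kappa(A)/N)^{1/4}\,\|A\|\sqrt{\mathcal L_\varepsilon(z^0)}.$$

By Markov's inequality, for $\gamma\le1$ the better of the two algorithms therefore needs
$$O\big(\min\{R\gamma^{-2},\ \kappa(A)\gamma^{-4}\}\big)\tag{2}$$
patterns to produce, with probability at least $1/2$, a $\gamma$-critical point of loss at most $11\mathcal L_\varepsilon(z^0)$.

## 3 A matching lower bound

An **entrywise method** builds a list of vectors in $\mathbb C^d$, beginning with $z^0$. Each new vector $h$ is obtained from earlier vectors $h^1,\dots,h^l$ in one of two ways.

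- A *pixelwise operation*, which is free, sets $h_j=g(h^1_j,\dots,h^l_j;\,|w_{j-s_1}|,\dots,|w_{j-s_R}|)$.
- A *query* to pattern $r$ sets $h=A_r^*\,g(A_rh^1,\dots,A_rh^l;\,y^r)$.

In both cases $g$ is any scalar function, the same for all entries, that vanishes when its first $l$ arguments vanish. The choices of $r$, $g$ and $h^1,\dots,h^l$ are unrestricted. They may be random, and they may use full knowledge of the instance.

A gradient or Hessian-vector product for one pattern is one query, for the amplitude loss as well as the intensity or Poisson loss. Hence the class contains AF and SAF with any sampling and step sizes, the regularized and momentum versions of PIE [10], and the variance-reduced methods [6, 8]. It also contains conjugate gradient and Newton–Krylov methods.

Error Reduction, the difference map [16] and relaxed averaged alternating reflections [9] belong to the class when started from the waves $A_rz^0$. Indeed, their detector-side variables remain entrywise functions of $y^r$ and of vectors $A_rh$, and $A^*A$ is diagonal.

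**Theorem 3.1.** *There are absolute constants $0<c<1<C$ with the following property. Let $\varepsilon\ge0$, $\Lambda\ge1$, $0<\gamma\le c$, $R\in\mathbb N$ and $C\le\kappa\le R$. Then there are a dimension $d$, a window $w$, $R$ distinct shifts, an object $x$ and a starting point $z^0$ such that:*

*(i) $\kappa(A)\le\kappa$, and the noiseless data (1) determine $x$ up to a global phase;*

*(ii) no entrywise method that starts at $z^0$ and makes at most*
$$c\,\min\{R\gamma^{-2},\ \kappa\gamma^{-4}\}$$
*queries produces a $\gamma$-critical point $z$ with $\mathcal L_\varepsilon(z)\le\Lambda\mathcal L_\varepsilon(z^0)$.*

For $\Lambda\ge11$ this matches (2). It also separates ptychography from smooth finite sums. If each $\nabla\mathcal L_{\varepsilon,r}$ were $\|A_r\|^2$-Lipschitz, then for $\kappa=C$ and $R\approx\gamma^{-2}$ variance reduction would need $O(\gamma^{-3})$ queries. The true order is $\gamma^{-4}$.

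The hard instance consists of many chains of about $\gamma^{-2}$ sites. A large group of shared patterns creates a polynomial potential on all chains, but cannot activate a new site. Each chain also has private patterns, and a query to one of them activates at most one site. The private patterns contribute the negative of a norm of the mismatches along the chain. A norm has a bounded gradient, so these patterns push the front of the chain forward without making the initial loss large.

**Remark 3.2.** Some restriction on the output is necessary, since $z=0$ is always critical and costs no query. The instance depends on $\gamma$, its dimension is at least exponential in $\gamma^{-2}$, and its window is not localized. The object is supported on pixels that the methods never activate. Thus the theorem limits dimension-free guarantees and says nothing about the asymptotic rate on a fixed instance. It does not cover random restarts, injected noise or regularizers that couple pixels.

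### 3.1 The Ptychographic Iterative Engine

For PIE with bounded step sizes, the restriction on the loss can be dropped.

**Corollary 3.3.** *Let $\kappa\ge C$, $\bar\alpha>0$, and let $N\ge\kappa/c^3$ be an integer. There are an instance satisfying Theorem 3.1(i) and a starting point $z^0$ such that, for every sequence of positions and all step sizes $|\alpha_t|\le\bar\alpha$, the iterates of PIE satisfy*
$$\min_{t\le N}\|\nabla\mathcal L_0(z^t)\|>(c\kappa/N)^{1/4}\,\|A\|\sqrt{\mathcal L_0(z^0)}.$$

So no scan order or bounded step-size rule improves Theorem 2.1(b) by more than a constant factor.

### 3.2 Methods that use all patterns

**Corollary 3.4.** *Let $\varepsilon\ge0$, $\Lambda\ge1$, and let $R\ge C$ and $N\ge1/c$ be integers. There are a noiseless, uniquely solvable instance with $R$ patterns and a starting point $z^0$ with the following property. If an entrywise method makes at most $R$ queries per iteration, then each iterate $z^t$ with $t\le N$ and $\mathcal L_\varepsilon(z^t)\le\Lambda\mathcal L_\varepsilon(z^0)$ satisfies*
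$$\|\nabla\mathcal L_\varepsilon(z^t)\|>(c/N)^{1/2}\,\|A\|\sqrt{\mathcal L_\varepsilon(z^0)}.$$

In particular, Theorem 2.1(a) is sharp, and momentum cannot improve its order.

## 4 Proofs

Section 4.1 reduces the problem to a more flexible measurement model. Section 4.2 analyzes one chain, and Section 4.3 expresses its potential through amplitudes. Sections 4.4 and 4.5 assemble the instance.

We borrow three ideas from optimization. Chains whose coordinates are activated one at a time, and a potential whose derivative behaves like $a^2(a-1)$, appear in Carmon, Duchi, Hinder and Sidford [3]. Assigning separate chains to separate summands is standard [6, 18]. The gratings and reference waves below imitate familiar devices from holography.

### 4.1 From systems of patterns to ptychography

Let $G$ be a finite cyclic group, whose elements we call pixels, and let $\chi$ be a uniformly random character of $G$. For $z\in\mathbb C^G$ and a function $\Psi$ of $\chi$, put
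$$\hat z=\sum_jz_j\chi(j),\qquad \Psi^\vee_j=\mathbb E\big[\overline{\chi(j)}\,\Psi\big].$$
These maps are mutually inverse, and $\mathbb E|\hat z|^2=\|z\|^2$. The *spectrum* of $\Psi$ is the support of $\Psi^\vee$.

A *pattern* consists of a mask $w\in\mathbb C^G$ and an amplitude $b=b(\chi)\ge0$. Its wave is $Y(z)=\widehat{w\circ z}$, and its loss is $\mathbb E(|Y(z)|-b)^2$. Its *responses* to $h^1,\dots,h^l$ are the vectors
$$\bar w\circ\big[g(Y(h^1),\dots,Y(h^l);b)\big]^\vee,$$
with $g$ as in Section 3. The response to $z$ with $g(Y;b)=Y-b\operatorname{sgn}_\delta Y$ is denoted by $\nabla^\delta(z)$. For the patterns (1), $\mathcal L_{0,r}$ is $d$ times this loss, and a query returns $d$ times a response.

**Lemma 4.1.** *If a subgroup $H$ contains the spectrum of $b$ and the supports of $w\circ h^1,\dots,w\circ h^l$, then it contains the spectrum of $g(Y(h^1),\dots,Y(h^l);b)$.*

*Proof.* A function has its spectrum in $H$ if and only if it depends only on $\chi|_H$. Composition with $g$ preserves this property. ∎

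A *block* is a finite, possibly empty, family of patterns $(w_\nu,b_\nu)$ with the following separation property. For each $\nu$, some subgroup contains $\operatorname{supp}w_\nu$ and the spectrum of $b_\nu$, and is disjoint from the supports of all other masks of the family. A response of a block is the sum of the responses of its patterns, for a common $g$.

A *system* is a list of blocks. Its loss $\mathcal E$, its gradient $\nabla^\delta$ and its illumination $I_j=\sum|w_\nu(j)|^2$ are obtained by summing over all patterns of all blocks.

**Proposition 4.2.** *Consider a system of $R-3$ blocks with masks bounded by $1$ and with $I_j>0$ for all $j$. There are an instance (1) with shifts $0,\dots,R-1$ and $\|w\|_\infty\le1$, a linear isometry $J:\mathbb C^G\to\mathbb C^d$ and a number $p\in\mathbb N$ such that:*

*(a) $y$ determines $x$ up to a global phase.*

*(b) $\max_j I_j\le\|A\|^2/d\le\max_j I_j+3$.*

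*(c) $\mathcal E(z)\le\mathcal L_0(Jz)/d\le\mathcal E(z)+1$, and $A^*(AJz-\sqrt y\circ\operatorname{sgn}_{p\delta}AJz)=d\,J\nabla^\delta(z)$ for $\delta\ge0$.*

*(d) Every operation on $Jh^1,\dots,Jh^l$ returns a vector $Jh$. For a query at shift $r\in[R-3]$, $h$ is a response of block $r$. For the other queries, $h=0$. For a pixelwise operation, $h$ vanishes wherever all of $h^1,\dots,h^l$ vanish.*

*Proof.* **Step 1: one pattern per block.** Choose a prime $p$ that does not divide $|G|$ and exceeds the size of every block. Then $G_1=G\times\mathbb Z_p$ is cyclic, with characters $(j,t)\mapsto\chi(j)e^{-2\pi i\nu t/p}$. Label the patterns of a block by distinct $\nu\in\mathbb Z_p$, and set $w_\nu=0$, $b_\nu=0$ for unused labels. Define
$$(Jz)_{j,t}=z_j/\sqrt p,\qquad \tilde w(j,t)=\sum_\nu w_\nu(j)e^{2\pi i\nu t/p},\qquad\tilde b(\chi,\nu)=\sqrt p\,b_\nu(\chi).$$
The wave of $Jz$ at $(\chi,\nu)$ is $\sqrt p\,Y_\nu(z)$, so the loss of $(\tilde w,\tilde b)$ equals that of the block.

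Given $g$, let $g'(\,\cdot\,;\cdot\,)=p^{-1/2}g(\sqrt p\,\cdot\,;\sqrt p\,\cdot\,)$ and $\Psi_\nu=g'(Y_\nu(h^1),\dots,Y_\nu(h^l);b_\nu)$. The response of the new pattern at $(j,t)$ is
$$\overline{\tilde w(j,t)}\;p^{-1/2}\sum_\nu(\Psi_\nu^\vee)_j\,e^{2\pi i\nu t/p}.$$
If $j\in\operatorname{supp}w_\nu$, then Lemma 4.1 and separation leave only the summand $\nu$, both here and in $\tilde w$. The exponentials cancel, so the response is $J$ applied to the response of the block for $g'$. If $g=Y-b\operatorname{sgn}_{p\delta}Y$, then $g'=Y-b\operatorname{sgn}_\delta Y$. Note also that $|\tilde w(j,t)|$ does not depend on $t$.

In the next two steps we enlarge the cyclic group. Vectors are extended by zero, masks are extended as specified, and amplitudes are evaluated at the restriction of the character to the old group. This restriction is uniformly distributed. Hence losses are unchanged and, by Lemma 4.1, responses are extended by zero. We keep the name $J$ for the resulting isometry.

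**Step 2: a unique solution.** Embed $G_1$ with index $R-2$ in a cyclic group $G_2$, with new cosets $j_r+G_1$, $r\in[R-3]$. Extend $\tilde w_r$ by $1$ on $j_r+G_1$ and by $0$ on the other new cosets. Put $x=0$ on $G_1$ and $x_{j_r+j}=(\tilde b_r^\vee)_j$ for $j\in G_1$. The $r$-th wave of $x$ is $\chi(j_r)\tilde b_r$, so $x$ fits all amplitudes.

Add a pattern with mask $\tilde w_{R-2}=c_*/x$ on $\operatorname{supp}x$ and $0$ elsewhere, whose amplitude is generated by $x$. Here $c_*>0$ is so small that the mask is bounded by $1$ and $c_*^2|\operatorname{supp}x|\le1$. On the range of $J$, this pattern has zero responses and a constant loss of at most $1$.

Suppose that $z$ fits all amplitudes. By Parseval's identity and evaluation at the trivial character, $\tilde w_{R-2}\circ z$ has the same norm and the same modulus of its sum as $c_*\mathbf 1_{\operatorname{supp}x}$. Equality in the Cauchy–Schwarz inequality shows that $z=x$ on $\operatorname{supp}x$, up to a global phase. Parseval's identity also gives $\sum_r\|\tilde w_r\circ z\|^2=\sum_r\|\tilde w_r\circ x\|^2$. Every pixel is illuminated, so $z=0$ off $\operatorname{supp}x$.

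**Step 3: one window.** Let $d=(2R-1)|G_2|$ and identify $G_2$ with $(2R-1)\mathbb Z_d$. Put $\tilde w_0=\tilde w_{R-1}=0$ and
$$w_{j-r}=\tilde w_r(j),\qquad j\in G_2,\quad 0\le r\le R-1.$$
On the remaining residue classes $1,\dots,R-1$ modulo $2R-1$, let $w=R^{-1/2}$.

Every pixel is uniquely $j+l$ with $j\in G_2$ and $|l|\le R-1$. At this pixel, $S_rw$ equals $\tilde w_{r-l}(j)$ if $0\le r-l\le R-1$, and $R^{-1/2}$ otherwise. In particular $S_rw$ extends $\tilde w_r$, which gives (c) and (d). The illumination of $j+l$ exceeds that of $j$ in Step 2 by at most $1$, and the latter is at most $2$ outside $G_1$. This gives (b).

Finally, the data at the shifts $0$ and $R-1$ vanish. The first illuminates every pixel with $l>0$, and the second every pixel with $l<0$. So every solution is supported on $G_2$, and (a) follows from Step 2. ∎

### 4.2 A chain with an unbalanced front

A *chain* of length $T$ has three complex variables $a_s,u_s,v_s$ at each site $s\in[T]$. We collect them in $z\in\mathbb C^{3T}$. Put $a_0=1$, $\sigma=10^{-3}$ and
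$$e_s=u_s-\sigma a_{s-1}^2,\qquad e_s'=v_s-\sigma a_{s-1}^2(a_s-2a_s^2),$$
$$P(z)=\sum_{s=1}^T\Big(\frac{a_s^4}4-\frac{a_s^3}3+\frac{e_s^2}2+\frac{(e_s')^2}2\Big).$$
Let $\partial P$ be the vector of complex partial derivatives. For $f\in\mathbb C^T$, let $\tilde f\in\mathbb C^{3T}$ have the entry $f_s$ at $u_s$ and at $v_s$, and $0$ at $a_s$.

**Lemma 4.3.** *There is an absolute constant $\beta\in(0,1)$ with the following property. Let $\|z\|_\infty\le4$ and $a_T=0$. Let $\lambda_j\ge0$, with $\lambda_j=0$ whenever $|z_j|\le2$. Let $f$ satisfy*
$$\|f\|\le1,\qquad\operatorname{Re}\langle f,u+v\rangle\ge\tfrac12\|u+v\|-\beta.\tag{3}$$
*Then*
$$\big\|\,\overline{\partial P(z)}+i\beta^{-1}\operatorname{Im}z+\lambda\circ z-\beta\tilde f\,\big\|>\beta^2 .$$

*Proof.* Suppose that the norm is at most $\beta^2$. We derive a contradiction for small $\beta$, with implied constants independent of $\beta$ and $T$.

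On $\|z\|_\infty\le4$, the Hessian of $P$ has bounded entries and boundedly many nonzero entries in each row and column. Hence $\|\partial P(z)-\partial P(\operatorname{Re}z)\|=O(\|\operatorname{Im}z\|)$. Since $\partial P(\operatorname{Re}z)$ is real and $\lambda\ge0$, taking imaginary parts gives
$$(\beta^{-1}-O(1))\,\|\operatorname{Im}z\|\le\beta^2+\sqrt2\,\beta.$$
Thus $\|\operatorname{Im}z\|=O(\beta^2)$. From now on, replace $z$ and $f$ by their real parts and put $\ell=u+v$. Then
$$\|\partial P(z)+\lambda\circ z-\beta\tilde f\|=O(\beta^2),\qquad\langle f,\ell\rangle\ge\tfrac12\|\ell\|-O(\beta),\tag{4}$$
and $\lambda_j>0$ implies $|z_j|\ge7/4$.

We have $\partial P/\partial u_s=e_s$ and $\partial P/\partial v_s=e_s'$. Both $|u_s-e_s|$ and $|v_s-e'_s|$ are at most $576\sigma<3/4$. If $\lambda_j>0$ at one of these variables, the corresponding entry in (4) would have modulus at least $1-\beta$. Hence these $\lambda_j$ vanish, and
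$$\|e-\beta f\|+\|e'-\beta f\|=O(\beta^2),\qquad\|e\|+\|e'\|=O(\beta).\tag{5}$$

Put $\psi_s=a_s^2(1-a_s)$. Then
$$-\frac{\partial P}{\partial a_s}=\psi_s+\sigma a_{s-1}^2(1-4a_s)e'_s+2\sigma a_s\big[e_{s+1}+(a_{s+1}-2a_{s+1}^2)e'_{s+1}\big],\tag{6}$$
where the bracket is absent for $s=T$. If $|a_s|\ge7/4$, then $-\psi_s$ has the sign of $a_s$ and modulus above $2$. This contradicts (4)–(6). Thus $\lambda=0$ and $\|\psi\|=O(\beta)$.

Call $s$ *low* if $a_s<1/2$, and *high* otherwise. Low indices satisfy $a_s^2\le2\psi_s$, and high indices satisfy $|1-a_s|\le4|\psi_s|$. Since $0$ is high and $T$ is low, the set
$$\mathcal I=\{s\in[T]:\ s-1\text{ is high and }s\text{ is low}\}$$
is nonempty. For $s\in\mathcal I$ we have $a_{s-1}=1+O(\beta)$ and $a_s=O(\sqrt\beta)$. Now
$$\ell_s=e_s+e'_s+\sigma a_{s-1}^2(1-a_s)(1+2a_s).$$
The last term is $\sigma+O(\sqrt\beta)$ on $\mathcal I$, and $O(|\psi_{s-1}|+|\psi_s|)$ off $\mathcal I$. Therefore $\|\ell-\sigma\mathbf 1_{\mathcal I}\|=O(\sqrt{\beta|\mathcal I|})$, and (4) yields
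$$\sigma\sum_{s\in\mathcal I}f_s\ge\big(\sigma/2-O(\sqrt\beta)\big)\sqrt{|\mathcal I|}.$$
Sum (6) over $\mathcal I$, where $\psi_s\ge0$. By (5) and the Cauchy–Schwarz inequality,
$$-\sum_{s\in\mathcal I}\frac{\partial P}{\partial a_s}\ge\sigma\sum_{s\in\mathcal I}e'_s-O(\beta^{3/2})\sqrt{|\mathcal I|}\ge\big(\sigma\beta/2-O(\beta^{3/2})\big)\sqrt{|\mathcal I|}.$$
By (4), the left-hand side is $O(\beta^2)\sqrt{|\mathcal I|}$. This is impossible for small $\beta$. ∎

We fix this $\beta$ from now on.

### 4.3 Polynomials from amplitudes

Let $\rho$ have the density $(2\pi)^{-1}(1-|\rho|^2)^{-1/2}$ on the unit disc, and let $\tau$ be independent of $\rho$ and uniform on $\{1,2\}$. The law of $\rho$ is the equilibrium charge of a conducting disc. The integration along chords used below is classical in potential theory.

**Lemma 4.4.** *(a) For all $\zeta\in\mathbb C$, $\mathbb E\operatorname{sgn}(\zeta+2\rho)=\omega(|\zeta|)\zeta$, where $0\le\omega\le\pi/8$ and $\omega=\pi/8$ on $[0,2]$.*

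*(b) There are bounded continuous functions $g_k(\tau,\rho)$, $k\ge1$, such that for $|\zeta|<12$,*
$$\mathbb E|\zeta+12\tau\rho|=\mathrm{const}+\tfrac\pi{128}|\zeta|^2,\qquad\mathbb E\big[g_k\,|\zeta+12\tau\rho|\big]=\zeta^k.$$

*Proof.* Write $\rho=-\zeta+te^{i\phi}$ with $t\in\mathbb R$ and $\phi\in[0,\pi)$. Then $1-|\rho|^2=t_1^2-(t-t_0)^2$, where $t_0=\operatorname{Re}(\bar\zeta e^{i\phi})$ and $t_1^2=1-|\zeta|^2+t_0^2$. Substituting $t=t_0+t_1\cos\vartheta$ gives, for bounded measurable $\Psi$,
$$\mathbb E\Psi(\rho)=\frac1{2\pi}\int_{\{\phi:\,t_1^2>0\}}\int_0^\pi\Psi(-\zeta+te^{i\phi})\,|t|\,d\vartheta\,d\phi.\tag{7}$$
For $\zeta>0$ this gives $\mathbb E\operatorname{sgn}(\zeta+\rho)=\frac\zeta2\int_{\{\zeta\sin\phi<1\}}\cos^2\phi\,d\phi$. Rotation and scaling prove (a).

For (b), let $\Phi_k(\zeta)=\mathbb E[\rho^k|\zeta+\rho|]$ for $|\zeta|<1$. All angles $\phi$ contribute to (7), and the integrand is $t^2(-\zeta+te^{i\phi})^k$. Odd powers of $t_1$ disappear on integrating over $\vartheta$. So $\Phi_k$ is a polynomial in $\zeta,\bar\zeta$ of degree at most $k+2$. Since $\Phi_k(e^{i\phi}\zeta)=e^{ik\phi}\Phi_k(\zeta)$, it has the form
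$$\Phi_k(\zeta)=\zeta^k(\alpha_k+\alpha'_k|\zeta|^2).$$
Direct evaluation gives $\Phi_0=\pi/4+\pi|\zeta|^2/8$, which proves the first formula.

We claim that $\alpha_k\ne0$ for $k\ge1$. Let $\zeta>0$ and condition on $|\rho|=r$. For $r>\zeta$, expand
$$|\zeta+\rho|=r(1+\zeta/\rho)^{1/2}(1+\zeta/\bar\rho)^{1/2}.$$
The conditional expectation of $\zeta^{-k}\rho^k|\zeta+\rho|$ is then $r\sum_{l\ge0}\binom{1/2}{l+k}\binom{1/2}l(\zeta/r)^{2l}$. This is uniformly bounded because $\sum_l|\binom{1/2}l|=2$. For $r\le\zeta$, its modulus is at most $2\zeta$. Letting $\zeta\to0$, dominated convergence gives $\alpha_k=\binom{1/2}k\mathbb E|\rho|\ne0$.

Set $g_k(\tau,\rho)=2(12\tau)^{k-1}d_\tau\rho^k/\alpha_k$ with $d_1=-1/3$ and $d_2=4/3$. The second formula follows from $d_1+d_2=1$ and $d_1+d_2/4=0$. ∎

Expand
$$P(z)-(4\beta)^{-1}\sum_jz_j^2=\mathrm{const}+\sum_mc_mz^m.$$
The coefficients are real and bounded. With $a_0=1$, the monomials are among
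$$z_j^2,\quad a_s^3,\quad a_s^4,\quad u_sa_{s-1}^2,\quad v_sa_s^la_{s-1}^2\ (l=1,2),\quad a_s^la_{s-1}^4\ (l=2,3,4).\tag{8}$$
Each has at most three variables, and none contains both $u_s$ and $v_s$.

Let the phases $\theta_j$ be uniform on the unit circle, independent of each other and of $(\tau,\rho)$. A *term* consists of a set of variables, a reference $\xi$ and a weight $B$. We use two kinds.

- The *wall* of a variable has only this variable, with $\xi=2\rho$ and $B=1$.
- The *term of the monomial* $z^m$ has the variables of $z^m$, with $\xi=12\tau\rho$ and
$$B=\eta\Big(B_0-c_m\tbinom{|m|}{m}^{-1}\operatorname{Re}\big(\bar\theta^mg_{|m|}\big)\Big).$$

Here $\binom{|m|}m$ is the multinomial coefficient, and the absolute constant $B_0$ is so large that $0\le B\le2\eta B_0$ for monomial terms. The constant $\eta>0$ is fixed below. The *force* of a term on one of its variables $j$ is
$$\mathbb E\Big[B\,\bar\theta_j\operatorname{sgn}\Big(\xi+\sum_{j'}\theta_{j'}z_{j'}\Big)\Big]=2\frac\partial{\partial\bar z_j}\,\mathbb E\Big[B\,\Big|\xi+\sum_{j'}\theta_{j'}z_{j'}\Big|\Big],\tag{9}$$
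where the sums run over the variables of the term. Differentiation under the expectation is justified because the modulus is Lipschitz and $\xi$ has no atoms.

Assign each term to the largest site among its variables, and number the terms at each site. Classify the terms by this number and the parity of the site. There are at most $K$ classes, for an absolute constant $K$, and terms in one class involve disjoint sets of sites. In particular, each variable lies in at most $K$ terms.

Let $n_j$ be the number of monomials containing $z_j$, and put
$$q_j=\frac\pi8+\frac\eta{2\beta}+\frac{\pi\eta B_0n_j}{64}.$$
Fix an absolute $\eta>0$ such that all $q_j\le1$ and $\eta(2B_0K+1)\le1/4$.

Let $\|z\|_\infty<4$. We have $\mathbb E[\bar\theta^m(\sum\theta_jz_j)^{|m|}]=\binom{|m|}mz^m$. So by Lemma 4.4(b), for a monomial term the last expectation in (9) equals
$$\mathrm{const}+\tfrac{\pi\eta B_0}{128}\sum_{j'}|z_{j'}|^2-\eta c_m\operatorname{Re}z^m.$$
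By Lemma 4.4(a), the force of a wall is $\omega(|z_j|)z_j$. Summing over the terms, we obtain
$$q_jz_j-\sum(\text{forces on }j)=\eta\big(\overline{\partial_jP(z)}+i\beta^{-1}\operatorname{Im}z_j+\lambda_jz_j\big).\tag{10}$$
The numbers $\lambda_j=(\pi/8-\omega(|z_j|))/\eta$ satisfy the assumptions of Lemma 4.3.

Next we replace the continuous distributions by finite ones. For each odd prime $p$, fix a list of $p$ points $(\tau,\rho)$ with $\tau\in\{1,2\}$ and $|\rho|\le1$. We choose the lists invariant under $\rho\mapsto-\rho$, with empirical laws that converge weakly to the law of $(\tau,\rho)$ as $p\to\infty$.

**Lemma 4.5.** *For every $\iota>0$ there are $p_0\ge7$ and $\delta_0>0$ such that the following holds for every term. Let $(\tau,\rho)$ be uniform on a list with $p\ge p_0$. Let $\theta_j=\theta'_j\theta''_j$, where $\theta'_j$ is uniform on the roots of unity of an order at least $p_0$ and $|\theta''_j|=1$. Assume that $(\tau,\rho)$, the individual $\theta'_j$ and the vector $\theta''$ are independent. Then, for $\|z\|_\infty\le4$, $0\le\delta\le\delta_0$ and every random variable $\Delta$ with $|\Delta|\le\delta_0$, the number*
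$$\mathbb E\Big[B\,\bar\theta_j\operatorname{sgn}_\delta\Big(\xi+\Delta+\sum_{j'}\theta_{j'}z_{j'}\Big)\Big]\tag{11}$$
*differs from the force (9) by at most $\iota$.*

*Proof.* Otherwise there is a sequence of counterexamples with $p_0\to\infty$, $\delta_0\to0$, a fixed term and variable, and $z\to z^*$. Each nontrivial Fourier coefficient of the law of $\theta$ eventually vanishes. So the law of $(\tau,\rho,\theta)$ converges weakly to the law used in (9).

Put $X=\xi+\sum\theta_{j'}z^*_{j'}$. The integrands in (9) and (11) are bounded, and they converge uniformly to $B\bar\theta_j\operatorname{sgn}X$ on $\{|X|\ge t\}$ for every $t>0$. Under the limit law, $\mathbb P(|X|\le t)\to0$ as $t\to0$. By the portmanteau theorem, both (9) and (11) converge to the force at $z^*$. This is a contradiction. ∎

### 4.4 The hard system

Fix $n,T,D\in\mathbb N$, and put $k=\lceil D/T\rceil\le D$. Take $p_0,\delta_0$ from Lemma 4.5 with $\iota=\eta\beta^2/(2K\sqrt{3T})$. We use $n$ disjoint chains of length $T$.

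**Pixels.** The group $G$ is the direct sum of $\mathbb Z_{6^T}$, a group $\langle o_5\rangle$ of order $5$, and finitely many groups of distinct prime orders at least $p_0$. It is therefore cyclic. A *fresh* generator is a generator of one of these prime summands that has not been used before. We assign a pixel $[j]\in G$ to each variable $j$ as follows.

1. Start each of $[a_s]$ and $[u_s]$ as $6^{T-s}\in\mathbb Z_{6^T}$ plus a fresh generator of its own. Put $[v_s]=[u_s]+o_5$.
2. For each monomial $z^m$ and each pair of distinct variables $j,j'$ in it, take a fresh generator $o$. Add $m_{j'}o$ to $[j]$ and $-m_jo$ to $[j']$. Whatever is added to one of $[u_s],[v_s]$ is also added to the other.

Write $[m]=\sum_jm_j[j]$. No monomial contains both $u_s$ and $v_s$. Hence $[m]$ has no component along the generators that step 2 introduced for $z^m$.

Each term also receives a fresh generator $o_*$, say of order $p$. Its nonzero multiples are the *reference pixels* of the term. Let $(\tau,\rho)$ be the entry of the list of length $p$ indexed by $\chi(o_*)$. Then $\xi$ has mean zero, so
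$$\xi=\sum_{0<l<p}\xi_l\,\chi(lo_*),\qquad|\xi_l|\le24.$$
Put $\theta_j=\chi([j])$. The fresh generators from step 1 ensure that the distributional assumptions of Lemma 4.5 hold.

**Patterns.** Let $M\ge24\sqrt D$. The starting point $z^0$ equals $M$ on all reference pixels and $0$ elsewhere. Put $c_0=(8K+8)^{-1/2}$. All masks below vanish where they are not specified.

The pattern of a term has the mask $c'$ on its variables and $c'\xi_l/M$ on $lo_*$. Its amplitude is $B/c'$. For monomial terms we take $c'=c_0$. For the wall of $j$ we take $c'>0$ with
$$(c')^2=q_j-c_0^2(n_j+k_j/D)\in[1/4,1],$$
where $k_j=k$ for the variables $u_s,v_s$ and $k_j=0$ for $a_s$.

The *link* of a chain is the pattern with mask $c_0$ on all its pixels $[u_s],[v_s]$ and with amplitude
$$\frac{5D\eta\beta}{kc_0}\,\mathbf 1\{\chi(o_5)=1\}.$$

**Blocks.** The system has the following blocks, at most $KD+nk+2$ in total.

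- Each class of terms, taken over all chains, forms a *shared block*, which is repeated $D$ times.
- The link of each chain forms a *private block* of that chain, which is repeated $k$ times.
- The *anchor block* is one pattern, with mask $1$ on all reference pixels and amplitude generated by $z^0$.
- The last block is one pattern, with amplitude $0$ and mask $1$ on all pixels that are neither variables nor reference pixels.

The shared blocks have the separation property. For a given term, take the subgroup generated by its $o_*$ and its variables. Every pixel of another term in the same class has a component along a fresh generator on which this subgroup is trivial.

All masks are bounded by $1$. The illumination is $Dq_j\in[D/3,D]$ on variables and lies in $[1,2]$ on all other pixels. At $z^0$, each term has loss $O(1)$, each link has loss $O(D^2/k^2)$, and the last two blocks have loss zero. Since $D/k\le T$, there is an absolute constant $C_1$ such that, for every $M$,
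$$\mathcal E(z^0)+1\le C_1nDT.\tag{12}$$

We first bound the speed at which variables are activated. Give $a_s$ and $v_s$ the *level* $s$, and $u_s$ the level $s-1$. For a vector $t=(t_1,\dots,t_n)$ of nonnegative integers, call a variable of chain $\nu$ *open* if its level is at most $t_\nu$, and *closed* otherwise. Let $Z_t$ be the space of vectors supported on reference pixels and open variables. Then $z^0\in Z_0$.

**Lemma 4.6.** *Let $h^1,\dots,h^l\in Z_t$. Every response of a private block of chain $\nu$ lies in $Z_{t'}$, where $t'$ is $t$ with $t_\nu$ increased by one. Every response of any other block lies in $Z_t$.*

*Proof.* A response is supported on the mask, which settles the anchor block. In the last block all waves vanish, and so does the response.

For the link of chain $\nu$, apply Lemma 4.1 to the subgroup generated by $o_5$ and the pixels $[u_s]$ with $s\le t_\nu+1$. By step 1, it contains neither $[u_s]$ nor $[v_s]$ for $s>t_\nu+1$. Hence only variables of level at most $t_\nu+1$ occur in the response.

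Now consider a term. Let $H$ be generated by its $o_*$, its open variables and, for a monomial term, $[m]$. The amplitude is a function of $\chi(o_*)$ and $\theta^m=\chi([m])$, or is constant. By Lemma 4.1, it suffices to show that $[j]\notin H$ for each closed variable $j$ of the term. For a wall this is clear.

Suppose that the monomial has a second closed variable $j'$. Let $o$ be the generator introduced for this pair. No generator of $H$ has a component along $o$, whereas $[j]$ has the component $\pm m_{j'}o\ne0$.

Suppose finally that $j$ is the only closed variable, and let $s$ be its site. The variables $u_s,a_{s-1}$ have the same level, as do $v_s,a_s$, and $u_1$ is always open. By (8), the monomial is therefore $z_j^{m_j}$ or $z_j^{m_j}a_{s-1}^4$, with $m_j\in\{2,3,4\}$. Let $p'\in\{2,3\}$ divide $m_j$. The $\mathbb Z_{6^T}$-components of all generators of $H$ are multiples of $p'6^{T-s}$, so they lie in a subgroup of order $6^s/p'$. The corresponding component of $[j]$ has order $6^s$. Hence $[j]\notin H$. ∎

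The next lemma shows that every unfinished chain contributes to the gradient. Put $c_1=\eta\beta^2/2$ and $\delta_1=c_0^2\min\{\delta_0,\beta^2\}$.

**Lemma 4.7.** *Let $E_0>0$. If $M$ is large enough, the following holds for all $z\in\mathbb C^G$ with $\mathcal E(z)\le E_0$ and all $0\le\delta\le\delta_1$. On the variables of each chain with $a_T=0$, the vector $\nabla^\delta(z)$ has norm at least $c_1D$.*

*Proof.* Let $z'$ be the restriction of $z$ to the reference pixels, and let $N'$ be their number. A global phase changes neither the loss nor the moduli of the entries of the gradient, so we may assume $\sum_jz'_j\ge0$. Apply Parseval's identity and evaluation at the trivial character to the anchor block. This gives
$$\big|\,\|z'\|-M\sqrt{N'}\,\big|\le\sqrt{E_0},\qquad\Big|\sum_jz'_j-MN'\Big|\le\sqrt{|G|E_0}.$$
The group $G$ does not depend on $M$. Hence
$$\|z'/M-\mathbf 1\|^2=\|z'\|^2/M^2-2\sum_jz'_j/M+N'\longrightarrow0$$
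as $M\to\infty$, uniformly in $z$. For large $M$, the wave of every term is thus $c'(\xi+\Delta+\sum\theta_jz_j)$ with $|\Delta|\le\delta_0$.

Fix a chain with $a_T=0$. By orthogonality of characters, a term contributes to the gradient at its variable $j$ the number $(c')^2z_j$ minus (11). The smoothing parameter there is $\delta/(c')^2\le\delta_0$.

For the link, note that $\chi(o_5)$ is independent of the phases $\theta_{u_s}$, and that $\theta_{v_s}=\theta_{u_s}$ when $\chi(o_5)=1$. So at $u_s$ and $v_s$ the link contributes $c_0^2z_j-(D\eta\beta/k)f_s$, where
$$f_s=\mathbb E\big[\bar\theta_{u_s}\operatorname{sgn}_{\delta/c_0^2}X\big],\qquad X=\sum_s\theta_{u_s}(u_s+v_s).$$
Summing over all blocks, we find
$$\nabla^\delta(z)_{[j]}=D\Big(q_jz_j-\sum_{\text{terms containing }j}(11)\;-\eta\beta\tilde f_j\Big).\tag{13}$$

We check (3). Bessel's inequality gives $\|f\|\le1$. Each $\theta_{u_s}$ contains its own independent factor, which is uniform on the roots of unity of an odd prime order. Hence $\mathbb E|X|^2=\|u+v\|^2$ and $\mathbb E|X|^4\le2\|u+v\|^4$. Hölder's inequality yields $\mathbb E|X|\ge\|u+v\|/\sqrt2$. Since $\delta/c_0^2\le\beta^2$,
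$$\langle f,u+v\rangle\ge\mathbb E\frac{|X|^2}{|X|+\beta}\ge\mathbb E|X|-\beta,$$
which proves (3).

If some variable of the chain has $|z_j|\ge4$, then (13) has modulus at least
$$D\big(\pi/2-1-\eta(2B_0K+1)\big)\ge D/4\ge c_1D.$$
Otherwise, replace each number (11) by the force (9). By Lemma 4.5, this changes the vector (13) by at most $DK\iota\sqrt{3T}=D\eta\beta^2/2$ in norm. By (10) and Lemma 4.3, the resulting vector has norm above $D\eta\beta^2$. ∎

### 4.5 Proofs of the lower bounds

*Proof of Theorem 3.1.* Put $C=8K+10$ and $c_2=c_1^2/(80C_1)$, and assume $\gamma^2\le c_2$. Choose
$$T=\lfloor c_2\gamma^{-2}\rfloor,\qquad D=\lceil3R/\kappa\rceil,\qquad k=\lceil D/T\rceil,\qquad n=\lfloor R/(2k)\rfloor.$$
Then $D\le4R/\kappa$ and $KD+5\le R/2$. Hence $n\ge1$ and $KD+nk+2\le R-3$.

Build the system of Section 4.4, with $M$ given by Lemma 4.7 for $E_0=3\Lambda C_1nDT$. Pad it with empty blocks to length $R-3$, apply Proposition 4.2, and take $Jz^0$ as the starting point. We have $dD/3\le\|A\|^2\le5dD$. In particular $\kappa(A)\le3R/D\le\kappa$, which proves (i).

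Consider a vector produced with at most $nT/2$ queries. By Proposition 4.2(d), Lemma 4.6 and induction, it equals $Jz$ with $z\in Z_t$, where $t_\nu$ counts the queries to the private blocks of chain $\nu$. At least $n/2$ chains have $t_\nu<T$, and on these chains $a_T=0$.

We first treat all sufficiently small $\varepsilon\ge0$. At every point $h\in\mathbb C^d$,
$$\big|\sqrt{\mathcal L_\varepsilon(h)}-\sqrt{\mathcal L_0(h)}\big|\le\sqrt{Rd\varepsilon},$$
$$\big\|\nabla\mathcal L_\varepsilon(h)-A^*(Ah-\sqrt y\circ\operatorname{sgn}_\varepsilon Ah)\big\|\le\|A\|\sqrt{Rd\varepsilon}.$$
For small $\varepsilon$, (12) and Proposition 4.2(c) therefore give $\mathcal L_\varepsilon(Jz^0)\le2dC_1nDT$. They also show that $\mathcal L_\varepsilon(Jz)\le\Lambda\mathcal L_\varepsilon(Jz^0)$ implies $\mathcal E(z)\le E_0$. In that case Lemma 4.7, with $\delta=\varepsilon/p$, gives $\|\nabla^\delta(z)\|^2\ge nc_1^2D^2/2$. Hence, for $\varepsilon$ below a positive threshold that does not depend on $z$,
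$$\|\nabla\mathcal L_\varepsilon(Jz)\|^2\ge\tfrac14d^2nc_1^2D^2>10\gamma^2C_1d^2nD^2T\ge\gamma^2\|A\|^2\mathcal L_\varepsilon(Jz^0).$$
So $Jz$ is not $\gamma$-critical.

For general $\varepsilon>0$, multiply the object and the starting point by a large number $t>0$. The set of vectors obtainable with a given number of queries is multiplied by $t$, because the functions $g$ can be rescaled. With smoothing parameter $t^2\varepsilon$ in place of $\varepsilon$, losses scale by $t^2$ and gradients by $t$. The conclusion therefore transfers to any prescribed positive smoothing parameter.

It remains to count. Since $n\ge R/(4k)$ and $k\le2\max\{1,D/T\}$,
$$\frac{nT}2\ge\frac1{16}\min\Big\{RT,\ \frac{RT^2}D\Big\}\ge\frac1{64}\min\{RT,\ \kappa T^2\}.$$
As $T\ge c_2\gamma^{-2}/2$, statement (ii) follows for a small absolute constant $c$. ∎

*Proof of Corollary 3.3.* Apply Theorem 3.1 with
$$\varepsilon=0,\qquad\gamma=(c\kappa/N)^{1/4}\le c,\qquad R=\lceil\kappa\gamma^{-2}\rceil,\qquad\Lambda=(1+\bar\alpha\sqrt R)^{2N}.$$
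The permitted number of queries is then $N$. The function $\sqrt{\mathcal L_0}$ is $\|A\|$-Lipschitz. Moreover, $\|\nabla\mathcal L_{0,r}(z)\|\le\|A_r\|\sqrt{\mathcal L_0(z)}$ and $\|A\|\le\sqrt R\,\|A_r\|$. So one iteration of PIE multiplies $\sqrt{\mathcal L_0}$ by at most $1+\bar\alpha\sqrt R$. All iterates with $t\le N$ thus meet the restriction on the loss, and none of them is $\gamma$-critical. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.1 with $\kappa=R$ and $\gamma=(c/N)^{1/2}\le c$. The permitted number of queries is $RN$. ∎

## 5 Conclusions

For entrywise methods with outputs of controlled loss, the dimension-free cost of finding a $\gamma$-critical point in noiseless ptychography is of order $\min\{R\gamma^{-2},\kappa\gamma^{-4}\}$, for $\gamma\le c$ and $C\le\kappa\le R$. The guarantees recalled in Theorem 2.1 are therefore jointly sharp, even when the solution is unique. A better guarantee for this class must use further information, such as the dimension, the shape of the window or the way the starting point is chosen.

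We do not know whether the lower bound persists in dimension polynomial in $1/\gamma$, for localized windows, or for the single-measurement queries of the Kaczmarz method.
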